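\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Hq}{\mathbb H}
\newcommand{\qi}{\bm i}
\newcommand{\qj}{\bm j}
\newcommand{\qk}{\bm k}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bM}{\mathbf M}
\newcommand{\bV}{\mathbf V}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bx}{\mathbf x}
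\newcommand{\by}{\mathbf y}
\newcommand{\bl}{\bm\lambda}
\newcommand{\bmu}{\bm\mu}
\newcommand{\tT}{\bm{\mathcal T}}
\newcommand{\T}{\mathsf T}
\newcommand{\cpd}[1]{[\![#1]\!]}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\kr}{k}
\DeclareMathOperator{\rkr}{k_R}
\DeclareMathOperator{\lkr}{k_L}
\DeclareMathOperator{\rspan}{span_R}
\DeclareMathOperator{\re}{Re}

\title{Uniqueness of the quaternion CPD with generic weights:\\
Kruskal-type bounds and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quaternion Canonical Polyadic Decomposition (Q-CPD) has two quaternion factor
matrices $\bA,\bC$ and one real factor matrix $\bB$. Flamant, Luciani, Miron and
Zniyed proved its uniqueness under conditions of the form $k_A+k_B+k_C\ge 2F+2$,
where $F$ is the number of terms and $k_A,k_B,k_C$ are Kruskal ranks. We study how
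far this inequality can be relaxed when the factor matrices remain arbitrary and
only the $F$ quaternion weights of the terms are generic. For the real and complex
CPD no relaxation is possible. For the Q-CPD, let $\bB$ have rank $r_B$ and no zero
column, with $k_A,r_B,k_C\ge2$. We prove that all factor matrices with these ranks
give a unique decomposition for almost all weights, up to mixing terms whose real
factors are proportional, if and only if
\[
 r_B+\min(k_A,k_C)\ge F+2\qquad\text{and}\qquad 4k_A+7r_B+4k_C\ge 8F+12 .
\]
If $\bB$ has no proportional columns, these inequalities give uniqueness in the
usual sense, and our counterexamples leave at most one value of $F$ undecided for
given $k_A,r_B,k_C$. If $\bB$ has full column rank, the exact bound is
$F\le4(k_A+k_C-3)$, in place of $F\le k_A+k_C-2$. In terms of the three Kruskal
ranks alone, the resulting bound on $F$ is optimal within a factor $32/29$.
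\end{abstract}

\begin{table}[ht]
\centering
\begin{tabular}{p{0.27\linewidth}|p{0.63\linewidth}}
\toprule
Notation & Description\\
\midrule
$\Hq,\ \Hq^*$ & quaternions, nonzero quaternions\\
$\C=\R\oplus\qi\R$ & complex numbers, viewed inside $\Hq=\C\oplus\C\qj$\\
$\ba_f,\bb_f,\bc_f$ & columns of the factor matrices $\bA,\bB,\bC$\\
$k_A,\ k_B,\ k_C$ & right Kruskal rank of $\bA$, Kruskal rank of $\bB$, left
 Kruskal rank of $\bC$\\
$r_B,\ s=F-r_B$ & rank and nullity of $\bB$\\
$\omega(\bx)$ & number of nonzero entries of $\bx$\\
$\bx\boxdot\bl$ & entrywise product\\
$\bM(\bmu)$ & the matrix $\bA\diag(\bmu)\bC^\T$\\
\bottomrule
\end{tabular}
\caption{Main notation.}\label{tab:notation}
\end{table}

\section{Introduction}

Quaternion arrays store three- and four-component measurements, such as colors or
polarization states, as single entries. Flamant, Luciani, Miron and Zniyed
\cite{FLMZ} gave these arrays a multilinear structure and derived from it a
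quaternion Canonical Polyadic Decomposition (Q-CPD). If its diagonal core is kept
visible, the model reads
\begin{equation}\label{eq:model}
 \mathcal T(\bl)_{i_1i_2i_3}=\sum_{f=1}^F A_{i_1f}\,\lambda_f\,B_{i_2f}\,C_{i_3f},
\end{equation}
with $\bA\in\Hq^{N_1\times F}$, $\bB\in\R^{N_2\times F}$, $\bC\in\Hq^{N_3\times F}$
and weights $\bl\in(\Hq^*)^F$. By passing to a complex decomposition in
rank-$(2,2,1)$ terms \cite{DL08}, they obtained five sufficient conditions for
uniqueness \cite[Section~4.3]{FLMZ}. Each is an instance of Kruskal's inequality
\cite{Kruskal}
\begin{equation}\label{eq:kruskal}
 k_A+k_B+k_C\ge 2F+2 .
\end{equation}

For the classical CPD, this inequality is sharp \cite{Derksen}. In fact, as soon as
it fails, Vandermonde factors give a non-unique real or complex CPD for every choice
of weights (see Remark~\ref{rem:real}). The known refinements therefore use more
information about the factors: ordinary ranks \cite{GMBS}, compound matrices
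\cite{DDL13}, or the ranks of all sets of columns \cite{LP}. Much larger values of
$F$ are allowed when the factors are themselves generic; see
\cite[Theorem~2.16]{DDL20} for rank-$(L,L,1)$ terms. Such generic results give no
information on a prescribed triple of factors. In the quaternion setting, Miao et
al.\ \cite{Miao} recently treated a model with three quaternion factors. Their
uniqueness condition requires a slice of rank $F$.

This paper considers an intermediate question. The factor matrices are fixed and
arbitrary, and uniqueness is required for almost every $\bl$. The question is
natural for the Q-CPD because the real factor can absorb the modulus of $\lambda_f$
but not its phase. Each term thus carries three parameters on which the Kruskal
ranks do not depend. We show that they change the answer, and that
\eqref{eq:kruskal} is replaced by
\begin{subequations}\label{eq:main}
\begin{gather}
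 k_A+r_B\ge F+2,\qquad r_B+k_C\ge F+2,\label{eq:pair}\\
 4k_A+7r_B+4k_C\ge 8F+12 .\label{eq:triple}
\end{gather}
\end{subequations}
Assume that $\bB$ has no zero column and that $k_A,r_B,k_C\ge2$. We make three
contributions. \emph{(i)} Under \eqref{eq:main}, the Q-CPD is unique for almost
every $\bl$, up to mixing terms that have proportional columns in $\bB$
(Theorem~\ref{thm:suff}). If $k_B\ge2$, this is uniqueness in the sense of
\cite{FLMZ}. \emph{(ii)} Whenever \eqref{eq:main} fails, we construct factors with
the given $k_A,r_B,k_C$ for which this conclusion fails on an open set of weights.
If the examples must also satisfy $k_B\ge2$, at most one value of $F$ is lost
(Theorem~\ref{thm:exact}). \emph{(iii)} In terms of $k_A,k_B,k_C\ge2$ alone, we find
the exact range of $F$ when one Kruskal rank equals $F$, which is the setting of the
first four conditions of \cite{FLMZ}, and also when $k_B\le4|k_A-k_C|+4$. In the
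remaining cases we find it within a factor $32/29$ (Corollary~\ref{cor:kruskal}).
Table~\ref{tab:values} gives some values.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
\toprule
$(k_A,k_B,k_C)$ & all weights, & almost all weights, & upper limit for\\
 & from \eqref{eq:kruskal} & from \eqref{eq:main} & almost all weights\\
\midrule
$(4,4,4)$ & 5 & 6 & 6\\
$(10,10,10)$ & 14 & 17 & 18\\
$(10,10,12)$ & 15 & 18 & 18\\
$(100,100,100)$ & 149 & 186 & 198\\
$(10,F,10)$ & 18 & 68 & 68\\
\bottomrule
\end{tabular}
\caption{Largest $F$ for which the Kruskal ranks guarantee uniqueness.}
\label{tab:values}
\end{table}

Section~\ref{sec:prelim} bounds the dimension of the set of weights that make a
slice rank deficient. Section~\ref{sec:unique} deduces uniqueness from this bound.
Section~\ref{sec:examples} contains the counterexamples and the optimality
statements, and Section~\ref{sec:conclusion} concludes. The main computation behind
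the counterexamples is in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

We first fix our conventions, which are summarized in Table~\ref{tab:notation}. We
then prove two results of quaternion linear algebra, Lemma~\ref{lem:product} and
Proposition~\ref{prop:codim}.

\subsection{Quaternion matrices}

All matrix products are direct products, $(\mb X\mb Y)_{ik}=\sum_jX_{ij}Y_{jk}$. The
rank of a quaternion matrix is the dimension of the right span of its columns. It
equals the dimension of the left span of its rows, and half the rank of the complex
adjoint \cite{Zhang}. As in \cite{FLMZ}, $\rkr(\bA)$ is the largest $k$ such that any
$k$ columns of $\bA$ are right linearly independent, and $\lkr(\bC)$ is defined with
left independence. For a real matrix both coincide with the usual Kruskal rank $\kr$.

For a set $S$ of column indices, let $\rho_{\bA}(S)$ be the dimension of the right
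span of $\{\ba_f\}_{f\in S}$, and let $\rho'_{\bC}(S)$ be the dimension of the left
span of $\{\bc_f\}_{f\in S}$. Both functions are monotone and submodular. Put
\[
 \bM(\bmu)=\bA\diag(\bmu)\bC^\T=\sum_f\ba_f\mu_f\bc_f^\T .
\]
Sylvester's rank inequality holds over any division ring. If $\bmu$ has support $S$,
it gives
\begin{equation}\label{eq:sylvester}
 \rank\bM(\bmu)\ge\rho_{\bA}(S)+\rho'_{\bC}(S)-|S| .
\end{equation}

Sets defined by rank conditions are real semialgebraic, and their dimension always
means real dimension. We use the following standard facts \cite{BCR}. A semialgebraic
set is a finite union of smooth submanifolds. Its image under a projection is
semialgebraic and has no larger dimension. Its dimension is at most that of the image
plus the largest dimension of a fiber. ``Almost every'' refers to Lebesgue measure on
$\Hq^F=\R^{4F}$.

\subsection{Weights that produce a matrix of low rank}

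Over a field, the dimension of a coordinatewise product of two subspaces is bounded
below by Kneser's theorem for codes \cite{MZ} and by the two-factor splitting theorem
\cite[Theorem~6]{LP}. We need a quaternion counterpart. Here each index contributes a
real four-dimensional space, which may meet the sum of the others only partially. We
therefore work with the column ranks alone, using the construction of a matroid from
a submodular function \cite{Edmonds}.

\begin{lemma}[Rank of a two-sided product map]\label{lem:product}
Let $\mb P\in\Hq^{p\times w}$ and $\mb Q\in\Hq^{q\times w}$, with $p,q\ge1$. Suppose
that every set $S$ of column indices satisfies
\begin{equation}\label{eq:cover}
 \rho_{\mb P}(S)=p\quad\text{or}\quad\rho'_{\mb Q}(S^c)=q .
\end{equation}
Then the $\R$-linear map $\bm\nu\mapsto\mb P\diag(\bm\nu)\mb Q^\T$ on $\Hq^w$ has
rank at least $4(p+q-1)$.
\end{lemma}

\begin{proof}
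Delete the indices with $\mb p_f=0$ or $\mb q_f=0$. This preserves \eqref{eq:cover},
because a deleted index can be placed in $S$ if $\mb p_f=0$ and in $S^c$ otherwise.
Let $E$ be the remaining index set, which is nonempty by \eqref{eq:cover}. For
nonempty $J\subseteq E$ put
\[
 \varphi(J)=\rho_{\mb P}(J)+\rho'_{\mb Q}(J)-1 .
\]
Let $I\subseteq E$ be maximal among the sets whose nonempty subsets $J$ all satisfy
$|J|\le\varphi(J)$. By \eqref{eq:sylvester}, the map is injective on vectors supported
in $I$. It suffices to prove $|I|\ge p+q-1$.

Call a nonempty $J\subseteq I$ \emph{tight} if $|J|=\varphi(J)$. Singletons are tight.
If two tight sets $J,J'$ intersect, submodularity gives
\[
 \varphi(J\cup J')\le\varphi(J)+\varphi(J')-\varphi(J\cap J')\le|J\cup J'|,
\]
so their union is tight. Hence the maximal tight sets $I_1,\dots,I_m$ partition $I$.

Let $f\in E\setminus I$. By maximality of $I$, some $J\subseteq I$ satisfies
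$\varphi(J\cup\{f\})\le|J|$. This set is nonempty since $\varphi(\{f\})=1$, so
$|J|\le\varphi(J)$. Thus $J$ is tight, and adding $f$ enlarges neither of its two
spans. Attach $f$ to the set $I_i$ containing $J$. Doing so for all $f$ yields a
partition $E_1,\dots,E_m$ of $E$ with $\varphi(E_i)=|I_i|$.

Taking $S=E$ in \eqref{eq:cover} shows that $\rho_{\mb P}(E)=p$. Let $i$ be the first
index with $\rho_{\mb P}(E_1\cup\dots\cup E_i)=p$. Then \eqref{eq:cover} gives
$\rho'_{\mb Q}(E_i\cup\dots\cup E_m)=q$. On nonempty sets, $\varphi$ is at least
$\rho_{\mb P}$ and at least $\rho'_{\mb Q}$. Therefore
\[
 |I|=\sum_l\varphi(E_l)\ge\sum_{l\le i}\rho_{\mb P}(E_l)
 +\sum_{l\ge i}\rho'_{\mb Q}(E_l)-1\ge p+q-1. \qedhere
\]
\end{proof}

The next statement is modeled on Eisenbud's codimension bound for $1$-generic spaces
of matrices over an algebraically closed field \cite{Eisenbud}.

\begin{proposition}[Codimension of the rank loci]\label{prop:codim}
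Let $\bA$ and $\bC$ have $w$ columns, with $\rkr(\bA)\ge m$ and $\lkr(\bC)\ge n$. For
$0\le r<\min(m,n)$,
\[
 \dim\{\bmu\in(\Hq^*)^w:\rank\bM(\bmu)\le r\}\le 4w-4(m+n-2r-1).
\]
\end{proposition}

\begin{proof}
Any $m$ columns of $\bA$ form a matrix $\bA_S$ with a left inverse. The determinant of
the complex adjoint of $\mb G\bA_S$ is thus a nonzero polynomial in the real
components of $\mb G$, where $\mb G$ has $m$ rows. So some $\mb G$ satisfies
$\rkr(\mb G\bA)=m$. In the same way, $\bC^\T$ can be multiplied on the right so that
it has $n$ columns and any $n$ rows are left independent. These operations do not
increase $\rank\bM(\bmu)$. We may therefore assume that $\bA$ has $m$ rows and $\bC$
has $n$ rows. Since the claimed bound increases with $r$, it is enough to prove it for
the set $Z$ of $\bmu\in(\Hq^*)^w$ where the rank is exactly $r$.

Fix $\bmu\in Z$. Let the rows of $\mb U\in\Hq^{(m-r)\times m}$ be a basis of the left
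kernel of $\bM(\bmu)$, and let the columns of $\mb W\in\Hq^{n\times(n-r)}$ be a basis
of its right kernel. We claim that $\mb P=\mb U\bA$ and $\mb Q=(\bC^\T\mb W)^\T$
satisfy \eqref{eq:cover}. If a set $S$ violates it, there are a nonzero row $\mb u$
with $\mb u\bM(\bmu)=0$ and a nonzero column $\mb w$ such that
\[
 \mb u\ba_f=0\quad(f\in S),\qquad \bc_f^\T\mb w=0\quad(f\in S^c).
\]
The second condition forces $|S^c|<n$, so the vectors $\bc_f$, $f\in S^c$, are left
independent. Now
\[
 0=\mb u\bM(\bmu)=\sum_{f\in S^c}(\mb u\ba_f\mu_f)\bc_f^\T ,
\]
and all $\mu_f$ are nonzero. Hence $\mb u\ba_f=0$ on $S^c$ as well. This gives
$\mb u\bA=0$ and $\mb u=0$, a contradiction.

Let $\bmu(t)$ be a smooth curve in $Z$ with $\bmu(0)=\bmu$. As the rank is constant,
there is locally a smooth matrix $\mb W(t)$ with $\mb W(0)=\mb W$ and
$\bM(\bmu(t))\mb W(t)=0$. Differentiate at $t=0$ and multiply on the left by $\mb U$.
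This gives $\mb P\diag(\bmu'(0))\mb Q^\T=0$. By Lemma~\ref{lem:product}, the tangent
spaces of any submanifold contained in $Z$ have codimension at least
$4\big((m-r)+(n-r)-1\big)$.
\end{proof}

\section{Uniqueness for almost all weights}\label{sec:unique}

\subsection{Definitions}

Write $\cpd{\bA,\bB,\bC}$ for the tensor \eqref{eq:model} with unit weights. The
factor matrices of $\tT(\bl)$ are always assumed to have no zero column. With
$\bM_f=\ba_f\lambda_f\bc_f^\T$, the real combinations of the lateral slices of
$\tT(\bl)$ are
\begin{equation}\label{eq:slices}
 \sum_{i_2}y_{i_2}\mb T_{:i_2:}=\sum_fx_f\bM_f=\bM(\bx\boxdot\bl),
 \qquad\bx=\bB^\T\by .
\end{equation}
Terms with proportional columns in $\bB$ enter the tensor only through one matrix,
which can be split into rank-one matrices in many ways. We factor out this ambiguity,
as is customary for linearly dependent loadings \cite{GMBS}. Two indices are in the
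same \emph{class} if the corresponding columns of $\bB$ are proportional.

\begin{definition}[Block uniqueness]\label{def:block}
The decomposition \eqref{eq:model} is \emph{block unique} if, whenever
$\tT(\bl)=\cpd{\tilde\bA,\tilde\bB,\tilde\bC}$ with $F$ terms, these terms can be
ordered so that
\begin{itemize}
\item $\tilde\bb_f$ is a nonzero multiple of $\bb_f$ for every $f$;
\item over each class, the terms of the two decompositions have the same sum.
\end{itemize}
\end{definition}

\begin{remark}
Block uniqueness implies that $\tT(\bl)$ has rank $F$, since a shorter decomposition
could be padded with zero columns. If $k_B\ge2$, all classes are singletons, so each
term is determined. A nonzero term determines its factors up to scaling. In this case
block uniqueness is the essential uniqueness of \cite[Section~4.3]{FLMZ}, and we
simply say that the decomposition is \emph{unique}.
\end{remark}

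\subsection{Sufficient conditions}

\begin{theorem}\label{thm:suff}
Let $\bA,\bB,\bC$ have no zero column, and let $k_A=\rkr(\bA)$, $r_B=\rank\bB$ and
$k_C=\lkr(\bC)$ satisfy \eqref{eq:main}. Then \eqref{eq:model} is block unique for all
$\bl$ outside a semialgebraic set of dimension less than $4F$, hence for almost every
$\bl$. If $k_B\ge2$, it is unique for these $\bl$.
\end{theorem}

It is convenient to set
\[
 s=F-r_B,\qquad\delta=k_A+k_C-2s-3 .
\]
Then \eqref{eq:pair} reads $\min(k_A,k_C)\ge s+2$, which implies $\delta\ge1$, and
\eqref{eq:triple} reads $r_B\le4\delta$. The theorem follows by combining
Lemma~\ref{lem:slices} and Proposition~\ref{prop:det} below.

\begin{lemma}[Ranks of slice combinations]\label{lem:slices}
Assume \eqref{eq:main}. For all $\bl\in(\Hq^*)^F$ outside a semialgebraic set of
dimension less than $4F$,
\begin{equation}\label{eq:W}
 \rank\bM(\bx\boxdot\bl)\ge\min\big(\omega(\bx),s+2\big)
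 \qquad\text{for every $\bx$ in the range of }\bB^\T .
\end{equation}
\end{lemma}

\begin{proof}
We treat each possible support $S$ of $\bx$ separately. If $|S|\le\max(k_A,k_C)$, then
\eqref{eq:sylvester} shows that the rank is at least $\min(|S|,k_A,k_C)$. So the
required inequality holds for all $\bl\in(\Hq^*)^F$.

Suppose that $|S|>\max(k_A,k_C)$. Consider the semialgebraic set of pairs $(\bx,\bl)$
such that $\bx$ is a unit vector in the range of $\bB^\T$ with support $S$,
$\bl\in(\Hq^*)^F$, and $\rank\bM(\bx\boxdot\bl)\le s+1$. For fixed $\bx$, the map
$\lambda_f\mapsto x_f\lambda_f$ is invertible for each $f\in S$.
Proposition~\ref{prop:codim}, applied to the columns in $S$ with $r=s+1$, shows that
$\bl$ then lies in a set of dimension at most $4F-4\delta$. The vector $\bx$ varies in
a sphere of dimension $r_B-1$. The set of pairs, and hence its projection to $\Hq^F$,
has dimension at most
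\[
 4F-4\delta+r_B-1<4F. \qedhere
\]
\end{proof}

Property \eqref{eq:W} plays the role of the conditions $(\mathrm W_m)$ of
\cite{DDL13}. The first half of the next proof is Kruskal's permutation lemma
\cite{Kruskal}. We include its argument because $\bB$ may have proportional columns.

\begin{proposition}\label{prop:det}
Suppose that $\bB$ has no zero column, $\min(k_A,k_C)\ge s+2$, and $\bl\in(\Hq^*)^F$
satisfies \eqref{eq:W}. Then \eqref{eq:model} is block unique.
\end{proposition}

\begin{proof}
Let $\tT(\bl)=\cpd{\tilde\bA,\tilde\bB,\tilde\bC}$ with $F$ terms, and put
$\tilde\bM_f=\tilde\ba_f\tilde\bc_f^\T$. The matrix \eqref{eq:slices} is a sum of
$\omega(\tilde\bB^\T\by)$ matrices of rank at most one. By \eqref{eq:W},
\begin{equation}\label{eq:weights}
 \min\big(\omega(\bB^\T\by),s+2\big)\le\omega(\tilde\bB^\T\by)
 \qquad\text{for all }\by\in\R^{N_2}.
\end{equation}

\emph{The real factor.} Let $E$ be the column span of $\tilde\bB$. By
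\eqref{eq:weights}, every vector orthogonal to $E$ is orthogonal to all $\bb_f$. So $E$
contains the columns of $\bB$, and $\dim E\ge r_B$. Call \emph{flat} any subspace
spanned by columns of $\tilde\bB$, including $\{0\}$. For a flat $P$, let $n(P)$ and
$\tilde n(P)$ count the columns of $\bB$ and of $\tilde\bB$ that lie in $P$. We prove
$n(P)\ge\tilde n(P)$ by downward induction on $\dim P$.

For $P=E$ both numbers equal $F$. If $P=E\cap\by^\perp$ is a hyperplane of $E$, then
\[
 \omega(\tilde\bB^\T\by)\le F-(\dim E-1)\le s+1,
\]
and \eqref{eq:weights} gives the claim. If $P$ has codimension at least two, let
$P_1,\dots,P_m$ be the flats of dimension $\dim P+1$ that contain it. Here $m\ge2$.
Each column of $\tilde\bB$ outside $P$ lies in exactly one $P_i$, and each column of
$\bB$ outside $P$ lies in at most one. Hence
\[
 (m-1)\,n(P)\ge\sum_in(P_i)-F\ge\sum_i\tilde n(P_i)-F=(m-1)\,\tilde n(P),
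\]
which completes the induction.

The case $P=\{0\}$ shows that $\tilde\bB$ has no zero column. Summing over the
one-dimensional flats gives $F\ge\sum n(P)\ge\sum\tilde n(P)=F$, so equality holds for
each of them. After reordering and rescaling the terms, we may assume $\tilde\bB=\bB$.

\emph{The quaternion factors.} Fix $f$, and let $I\ni f$ index a basis of the column
span of $\bB$. Choose $\by$ orthogonal to $\bb_g$ for all $g\in I\setminus\{f\}$, but
not to $\bb_f$. The support $S$ of $\bx=\bB^\T\by$ satisfies
$f\in S\subseteq\{f\}\cup I^c$, so $|S|\le s+1$. Moreover,
\begin{equation}\label{eq:cocircuit}
 \sum_{g\in S}x_g\bM_g=\sum_{g\in S}x_g\tilde\bM_g .
\end{equation}
By \eqref{eq:sylvester}, this matrix has rank $|S|$. Its right column span therefore
equals both $\rspan\{\ba_g\}_{g\in S}$ and $\rspan\{\tilde\ba_g\}_{g\in S}$. In
particular $\tilde\ba_f=\bA\mb z_I$ for a vector $\mb z_I$ supported in
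$\{f\}\cup I^c$.

If two bases $I,I'$ contain $f$ and differ by one exchange, then $\mb z_I-\mb z_{I'}$
is in the kernel of $\bA$ and has at most $s+2\le k_A$ nonzero entries. So it is zero.
Any two bases containing $f$ are joined by such exchanges, and thus $\mb z_I=\mb z$
does not depend on $I$. If $g$ is not in the class of $f$, then $\{f,g\}$ extends to a
basis, which gives $z_g=0$. We have shown that, for every $f$, the vector
$\tilde\ba_f$ lies in the right span of the $\ba_g$ in the class of $f$.

Return to \eqref{eq:cocircuit}. The set $S$ is a union of classes. For each such class
$K$, the columns of $\sum_{g\in K}x_g(\bM_g-\tilde\bM_g)$ lie in
$\rspan\{\ba_g\}_{g\in K}$. These spans are in direct sum because $|S|\le k_A$, so each
of these matrices vanishes. On the class of $f$ we have $\bb_g=(x_g/x_f)\bb_f$. Hence
the two decompositions have the same sum over this class.
\end{proof}

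\begin{remark}[Comparison with Kruskal's inequality]\label{rem:compare}
Inequality \eqref{eq:kruskal} implies \eqref{eq:main}, even with $k_B$ in place of
$r_B\ge k_B$. Indeed, $k_A,k_C\le F$ gives \eqref{eq:pair} and $k_B\ge2$, and then
$4(k_A+k_B+k_C)+3k_B\ge8F+14$. The gain comes from the last line of the proof of
Lemma~\ref{lem:slices}. An unwanted rank drop costs at least $4\delta$ real conditions,
while a combination of slices has only $r_B-1$ parameters, because the middle mode is
real.
\end{remark}

\section{Counterexamples and optimality}\label{sec:examples}

All our examples have real Vandermonde matrices as outer factors. Fix distinct real
numbers $t_1,\dots,t_F$, and put
\[
 \mb v_n(t)=(1,t,\dots,t^{n-1})^\T,\qquad
 \bV_n=\begin{bmatrix}\mb v_n(t_1)&\cdots&\mb v_n(t_F)\end{bmatrix}.
\]
For $n\le F$, the rank and both Kruskal ranks of $\bV_n$ equal $n$. Throughout this
section, $2\le k_A,r_B,k_C\le F$ and
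\[
 \bA=\bV_{k_A},\qquad\bC=\bV_{k_C}.
\]
Then $\bM(\bmu)$ is the Hankel matrix of the moments $\sum_f\mu_ft_f^n$. To disprove
block uniqueness, it suffices to find a decomposition with $F$ terms in which some
column of $\tilde\bB$ is proportional to no column of $\bB$.

\subsection{The pairwise inequalities}

\begin{proposition}\label{prop:pair}
Let $\bB=\bV_{r_B}$. If one of the inequalities \eqref{eq:pair} fails, then
\eqref{eq:model} is not block unique for any $\bl$.
\end{proposition}

\begin{proof}
Suppose that $k_A+r_B-1\le F$; the other case is symmetric. Choose distinct real
numbers $\theta_1,\dots,\theta_F$ outside $\{t_1,\dots,t_F\}$. By interpolation, there
are real $\gamma_{fg}$ with $t_f^n=\sum_g\gamma_{fg}\theta_g^n$ for $0\le n<F$. Then
$\tT(\bl)$ has the decomposition with columns
\[
 \tilde\ba_g=\mb v_{k_A}(\theta_g),\qquad\tilde\bb_g=\mb v_{r_B}(\theta_g),\qquad
 \tilde\bc_g=\sum_f\gamma_{fg}\lambda_f\bc_f. \qedhere
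\]
\end{proof}

\subsection{The three-term inequality}

The dimension count in Lemma~\ref{lem:slices} suggests that unwanted slices of low rank
appear as soon as $r_B=4\delta+1$. A count alone does not produce real solutions. The
following lemma does, and it is proved in Appendix~\ref{app}.

\begin{lemma}[A quaternion moment problem]\label{lem:moment}
Let $d,r\ge1$ and $F\ge4d+r$. There is a nonempty open set
$\Omega\subseteq(\Hq^*)^F$ with the following property. For each $\bl\in\Omega$, there
are nonzero real numbers $x_1,\dots,x_F$, with $x_f=1$ for $f>4d$, and quaternions
$q_g,\kappa_g$ such that
\begin{equation}\label{eq:moment}
 \sum_{f=1}^Fx_f\lambda_ft_f^n=\sum_{g=1}^rq_g^n\kappa_g,\qquad0\le n<d+2r .
\end{equation}
\end{lemma}

To turn such a solution into a second decomposition, we let most terms appear as
slices of their own. Multiples of these slices can then be added to the other slices at
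no cost. This device is classical in the study of tensor rank; see, e.g.,
\cite{Hastad}.

\begin{theorem}\label{thm:example}
Assume \eqref{eq:pair}, and let $\ell\ge1$ be an integer such that
\begin{equation}\label{eq:fail}
 4k_A+7r_B+4k_C\le8F+16-5\ell .
\end{equation}
Put $h=r_B-\ell$ and
\[
 \bB=\begin{bmatrix}\mb I_h&0&\cdots&0\\
 0&\mb v_\ell(t_{h+1})&\cdots&\mb v_\ell(t_F)\end{bmatrix}\in\R^{r_B\times F}.
\]
Then $\bB$ has rank $r_B$ and no zero column. Its Kruskal rank is $\ell$ if $r_B<F$, and
$F$ if $r_B=F$. For all $\bl$ in a nonempty open set, \eqref{eq:model} is not block
unique.
\end{theorem}

\begin{proof}
Set $d=\delta+\ell-1\ge1$ and $r=s+1$. Inequality \eqref{eq:fail} is equivalent to
$h\ge4d$. The lower right block of $\bB$ is an $\ell\times(s+\ell)$ Vandermonde matrix,
which gives the claims on $\bB$. Also,
\[
 F=h+s+\ell\ge4d+r,\qquad d+2r=k_A+k_C+\ell-2 .
\]
Let $\bl\in\Omega$ and $x_f,q_g,\kappa_g$ be as in Lemma~\ref{lem:moment}. Define
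$m_n=\sum_gq_g^n\kappa_g$ for all $n\ge0$. By \eqref{eq:moment}, for $0\le p<\ell$,
\[
 \mb H_p:=\sum_{f=1}^Fx_ft_f^p\bM_f=\big(m_{i+p+k}\big)_{0\le i<k_A,\ 0\le k<k_C}.
\]

We show that these $\ell$ matrices are real combinations of $s+\ell$ matrices of rank
at most one. The vectors $\mb z_n=(q_g^n\kappa_g)_g\in\Hq^r$ satisfy
$\mb z_{n+1}=\diag(q_1,\dots,q_r)\mb z_n$. The right spans of $\mb z_0,\dots,\mb z_n$
therefore increase strictly until they stabilize, and every $\mb z_k$ can be written as
$\sum_{e=0}^{r-1}\mb z_eG_{ek}$ with $G_{ek}\in\Hq$. Multiplying on the left by
$\diag(q_1,\dots,q_r)^n$ and summing the entries gives
\[
 m_{n+k}=\sum_{e=0}^{r-1}m_{n+e}G_{ek}.
\]
Choose distinct real numbers $\theta_1,\dots,\theta_{s+\ell}$. By interpolation, there
are $\alpha_{ig}\in\Hq$ with $m_{i+n}=\sum_g\alpha_{ig}\theta_g^n$ for
$0\le n<s+\ell$. Since $p+e<s+\ell$, we obtain
\[
 m_{i+p+k}=\sum_{g=1}^{s+\ell}\theta_g^p\,\alpha_{ig}\gamma_{kg},
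 \qquad\gamma_{kg}=\sum_{e=0}^{r-1}\theta_g^eG_{ek}.
\]
Thus $\mb H_p=\sum_g\theta_g^p\mb N_g$, where $\mb N_g=(\alpha_{ig}\gamma_{kg})_{i,k}$.

The first $h$ lateral slices of $\tT(\bl)$ are $\bM_1,\dots,\bM_h$. Since $x_f=1$ for
$f>h$, the last $\ell$ slices are
\[
 \sum_{f>h}t_f^p\bM_f=\sum_{g=1}^{s+\ell}\theta_g^p\mb N_g-\sum_{f\le h}x_ft_f^p\bM_f,
 \qquad0\le p<\ell .
\]
So the $F$ matrices $\bM_1,\dots,\bM_h,\mb N_1,\dots,\mb N_{s+\ell}$ define a Q-CPD of
$\tT(\bl)$. The real factor attached to $\bM_1$ is the first unit vector of $\R^h$
stacked on $-x_1\mb v_\ell(t_1)$. Both blocks are nonzero, so it is proportional to no
column of $\bB$.
\end{proof}

The matrix $\bB$ above may have a Kruskal rank much smaller than its rank. When the two
are required to coincide, we use a second family.

\begin{proposition}\label{prop:vander}
Let $\bB=\bV_{k_B}$ with $2\le k_B\le F$. If $5F>4(k_A+k_B+k_C-2)$, then
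\eqref{eq:model} is not unique for all $\bl$ in a nonempty open set.
\end{proposition}

\begin{proof}
The entries of $\tT(\bl)$ are the moments $\sum_f\lambda_ft_f^n$ for
$0\le n<N=k_A+k_B+k_C-2$. If $N\le F$, Proposition~\ref{prop:pair} applies. Otherwise
put $e=N-F\ge1$, so that $F>4e$. Consider the map
\[
 \Phi:\R^F\times\Hq^F\to\Hq^N,\qquad
 \Phi(\bm\theta,\bmu)=\Big(\sum_f\mu_f\theta_f^n\Big)_{0\le n<N}.
\]
Choose $\bl^0\in(\Hq^*)^F$ whose first $4e$ entries take each of the values
$1,\qi,\qj,\qk$ exactly $e$ times. We claim that the partial differential of $\Phi$ at
$(\mb t,\bl^0)$ in the $4N$ real variables $(\theta_1,\dots,\theta_{4e},\bmu)$ is
invertible.

Every real linear form on $\Hq^N$ can be written $\mb m\mapsto\re\sum_ng_nm_n$, with
$g(t)=\sum_ng_nt^n$ a quaternion polynomial of degree less than $N$. Suppose that the
form annihilates the image of this differential. Varying $\bmu$ gives $g(t_f)=0$ for all
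$f$. So $g(t)=u(t)\prod_f(t-t_f)$ with $\deg u<e$. Varying $\theta_f$ then gives
$\re(u(t_f)\lambda^0_f)=0$ for $f\le4e$. Each real component of $u$ has $e$ zeros, and
$g=0$. This proves the claim.

The variable $\theta_F$ has not been used. By the implicit function theorem, for all
$\bl$ near $\bl^0$ and all $\theta_F$ near $t_F$, the equation
$\Phi(\bm\theta,\bmu)=\Phi(\mb t,\bl)$ can be solved in the other variables. Taking
$\theta_F\notin\{t_1,\dots,t_F\}$ yields a second decomposition, with Vandermonde
factors at the nodes $\theta_f$.
\end{proof}

\begin{remark}[Real and complex weights]\label{rem:real}
Repeat this proof for the real CPD, with any nonzero real weights and with the variables
$(\theta_1,\dots,\theta_e,\bmu)$. The polynomial $u$ is now real and has $e$ zeros, so
the differential is again invertible. The variable $\theta_F$ is free as soon as $F>e$,
that is, as soon as \eqref{eq:kruskal} fails. The same holds over $\C$. This recovers
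the sharpness of Kruskal's inequality \cite{Derksen}, and shows that generic weights
bring no gain for the classical CPD. A real CPD is also a Q-CPD. Hence no triple of
Kruskal ranks outside \eqref{eq:kruskal} guarantees uniqueness of the Q-CPD for
\emph{all} weights, and the exceptional set in Theorem~\ref{thm:suff} cannot be removed.
\end{remark}

\subsection{The range of uniqueness}

We can now state how far the uniqueness conditions can be relaxed.

\begin{theorem}[Exact range]\label{thm:exact}
Let $2\le k_A,r_B,k_C\le F$. Consider all factor matrices, with any numbers of rows and
no zero column, such that $\rkr(\bA)=k_A$, $\rank\bB=r_B$ and $\lkr(\bC)=k_C$.
\begin{enumerate}
\item Every such triple gives a block unique Q-CPD for almost every $\bl$ if and only if
\eqref{eq:main} holds.
\item If \eqref{eq:main} holds, every such triple with $\kr(\bB)\ge2$ gives a unique
Q-CPD for almost every $\bl$. This conclusion is false if \eqref{eq:pair} fails or if
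$4k_A+7r_B+4k_C\le8F+6$. For fixed $k_A,r_B,k_C$, at most one value of $F$ is covered by
neither case.
\end{enumerate}
\end{theorem}

\begin{proof}
The positive statements are Theorem~\ref{thm:suff}. If \eqref{eq:pair} fails,
Proposition~\ref{prop:pair} gives a counterexample with $\kr(\bB)=r_B\ge2$. If
\eqref{eq:pair} holds, apply Theorem~\ref{thm:example} with $\ell=1$ for the first part
and $\ell=2$ for the second. For $\ell=1$, inequality \eqref{eq:fail} is exactly the
negation of \eqref{eq:triple}. The cases left in the second part satisfy
$7\le4k_A+7r_B+4k_C-8F\le11$, which determines $F$.
\end{proof}

To compare directly with \cite{FLMZ}, we finally use Kruskal ranks in all three modes.
For $2\le k_A,k_B,k_C\le F$, call $(k_A,k_B,k_C;F)$ \emph{admissible} if all factor
matrices with $F$ columns and these Kruskal ranks give a unique Q-CPD for almost every
$\bl$. Put
\[
 F_1=k_B+\min(k_A,k_C)-2,\qquad F_2=\frac{4k_A+7k_B+4k_C-12}{8}.
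\]

\begin{corollary}[Conditions on the three Kruskal ranks]\label{cor:kruskal}
Let $2\le k_A,k_B,k_C\le F$.
\begin{enumerate}
\item If $F\le\min(F_1,F_2)$, then $(k_A,k_B,k_C;F)$ is admissible. Conversely,
admissibility implies $F\le\min(F_1,\tfrac{32}{29}F_2)$.
\item If $k_B=F$, admissibility is equivalent to $F\le4(k_A+k_C-3)$.
\item If $\max(k_A,k_C)=F$, or if $k_B\le4|k_A-k_C|+4$, admissibility is equivalent to
$F\le F_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $r_B\ge k_B$, the inequality $F\le\min(F_1,F_2)$ implies \eqref{eq:main}, and
Theorem~\ref{thm:suff} applies. Conversely, Propositions~\ref{prop:pair} and
\ref{prop:vander} show that admissibility implies $F\le F_1$ and
$5F\le4(k_A+k_B+k_C-2)$. The first bound gives $24F\le12k_A+24k_B+12k_C-48$. Adding the
second,
\[
 29F\le16k_A+28k_B+16k_C-56<32F_2 .
\]
This proves the first part. The second part is the first part of
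Theorem~\ref{thm:exact} with $r_B=F$.

For the third part, it suffices to show that $F\le F_1$ implies $F\le F_2$. If
$\max(k_A,k_C)=F$, then $F\le F_1$ is \eqref{eq:kruskal}, and
Remark~\ref{rem:compare} applies. In the other case, use the identity
$8(F_2-F_1)=4|k_A-k_C|+4-k_B$.
\end{proof}

\begin{remark}
In the numbering of the uniqueness theorem of \cite{FLMZ}, conditions 1, 3 and 4 assume
that a quaternion factor has full column rank. By the third part of the corollary, their
requirements on the other Kruskal ranks cannot be weakened, even for almost all weights.
Condition 2 assumes that the real factor has full column rank. For almost all weights,
its bound $F\le k_A+k_C-2$ improves to $F\le4(k_A+k_C-3)$ and no further. Condition 5 is
addressed by the first part of the corollary.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Kruskal's inequality is the right condition on the Kruskal ranks of a Q-CPD when all
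weights must be covered. When a null set of weights may be discarded, the Q-CPD departs
from the real and complex CPD. In terms of the Kruskal ranks of the quaternion factors
and the rank of the real factor, the inequalities \eqref{eq:main} give the exact range of
block uniqueness. When the real factor has full column rank, they give the exact range of
uniqueness, which is asymptotically four times Kruskal's.

We have not found the exact range in terms of the three Kruskal ranks in every case. For
$k_A=k_B=k_C=k\ge4$, the largest admissible $F$ lies between
$\lfloor(15k-12)/8\rfloor$ and $2k-2$. Our results also provide neither an efficient test
for a specific weight vector nor an algorithm for computing the decomposition in the
enlarged range.

\appendix
\section{Proof of Lemma~\ref{lem:moment}}\label{app}

System \eqref{eq:moment} has $4d+8r$ real equations in the $4d+8r$ real unknowns
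$x_1,\dots,x_{4d}$, $q_1,\dots,q_r$ and $\kappa_1,\dots,\kappa_r$. We construct one
solution, with $\bl\in(\Hq^*)^F$ and all $x_f=1$, at which the Jacobian in these unknowns
is invertible. The implicit function theorem then provides $\Omega$.

\paragraph{A particular solution.}
Choose distinct real numbers $q_1,\dots,q_{r-1}$ outside $\{t_1,\dots,t_F\}$, and let
\[
 q_r=q=\exp\big(\qi\pi/(2d)\big).
\]
Then $q$ is not real and $q^d=\qi$. Define the real polynomials
\[
 P(t)=\prod_{g<r}(t-q_g),\qquad D(t)=P(t)\prod_{f=1}^F(t-t_f),
\]
and the complex polynomials
\[
 h_1(t)=\frac{t^d-\qi}{t-q},\qquad
 h_2(t)=\frac{(t^{2d}+1)(1+\qi t^d)}{(t-q)(t-\bar q)},
\]
of degrees $d-1$ and $3d-2$. The polynomial $h_1$ vanishes neither at $q$ nor on $\R$. At
each root $z$ of $D$, put
\[
 \psi(z)=\frac1{D'(z)}\left(\frac{h_1(z)}{z-q}+h_2(z)\qj\right)\in\Hq^* .
\]

If a complex polynomial $G$ has simple roots and $\deg u\le\deg G-2$, the residues of
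$u/G$ sum to zero, that is, $\sum_{G(z)=0}u(z)/G'(z)=0$. For $0\le n<d+2r$, we apply this
to
\[
 (u,G)=\big(t^nh_1,\,(t-q)D\big)\qquad\text{and}\qquad(u,G)=\big(t^nh_2,\,D\big).
\]
The degree conditions hold because $2d+2r-2\le F+r-2$ and $4d+2r-3\le F+r-3$. Multiply the
second identity by $\qj$ on the right and add it to the first. The result is
\[
 \sum_{f=1}^Ft_f^n\psi(t_f)+\sum_{g<r}q_g^n\psi(q_g)+q^n\frac{h_1(q)}{D(q)}=0 .
\]
Hence \eqref{eq:moment} holds with
\[
 x_f=1,\qquad\lambda_f=\psi(t_f),\qquad\kappa_g=-\psi(q_g)\ \ (g<r),\qquad
 \kappa_r=-\frac{h_1(q)}{D(q)} .
\]
All $\lambda_f$ and $\kappa_g$ are nonzero, and $\kappa_r\in\C$.

\paragraph{The Jacobian.}
Every real linear form on $\Hq^{d+2r}$ can be written as
\[
 (\alpha_n+\beta_n\qj)_n\longmapsto\re\sum_n(u_{1,n}\alpha_n+u_{2,n}\beta_n),
 \qquad\alpha_n,\beta_n\in\C,
\]
where $u_1(t)=\sum_nu_{1,n}t^n$ and $u_2(t)=\sum_nu_{2,n}t^n$ are complex polynomials of
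degree less than $d+2r$. Suppose that the form annihilates all partial derivatives. We
must show that $u_1=u_2=0$. The derivatives in $\kappa_g$ and $q_g$ give the following
conditions.
\begin{itemize}
\item Varying $\kappa_g$ in the direction $\xi+\eta\qj$, with $\xi,\eta\in\C$, produces
$(q_g^n\xi+q_g^n\eta\qj)_n$. So $u_1(q_g)=u_2(q_g)=0$ for $g\le r$.
\item For $g<r$, the node $q_g$ is real, and varying it in the direction $\zeta\in\Hq$
produces $(nq_g^{n-1}\zeta\kappa_g)_n$. Since $\kappa_g\ne0$, we get
$u_1'(q_g)=u_2'(q_g)=0$.
\item Varying $q$ in the direction $\xi\in\C$ produces $(nq^{n-1}\xi\kappa_r)_n$. So
$u_1'(q)=0$.
\item Varying $q$ in the direction $\eta\qj$, with $\eta\in\C$, produces the sequence
\[
 \sum_{l=0}^{n-1}q^l\,\eta\qj\,q^{n-1-l}\kappa_r
 =\frac{q^n-\bar q^{\,n}}{q-\bar q}\,\eta\,\bar\kappa_r\,\qj ,
\]
where we used $\qj z=\bar z\qj$ for $z\in\C$. So $u_2(\bar q)=u_2(q)=0$.
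\end{itemize}
Consequently,
\[
 u_1=P^2(t-q)^2(e_1+\qi e_2),\qquad u_2=P^2(t-q)(t-\bar q)(e_3+\qi e_4),
\]
for real polynomials $e_1,\dots,e_4$ of degree less than $d$.

Finally, varying $x_f$ for $f\le4d$ produces $(t_f^n\psi(t_f))_n$. The value of the form on
this vector is $P(t_f)^2R(t_f)/D'(t_f)$, where, for real $t$,
\begin{align*}
 R(t)&=\re\Big((e_1+\qi e_2)(t^d-\qi)+(e_3+\qi e_4)(t^{2d}+1)(1+\qi t^d)\Big)\\
 &=(e_2+t^de_1)+(t^{2d}+1)(e_3-t^de_4).
\end{align*}
The polynomial $R$ has degree less than $4d$ and vanishes at $t_1,\dots,t_{4d}$, so $R=0$.
Since $e_2+t^de_1$ has degree less than $2d$, division by $t^{2d}+1$ gives
$e_2+t^de_1=e_3-t^de_4=0$. Each $e_i$ has degree less than $d$, so all four vanish. Thus
$u_1=u_2=0$, and the Jacobian is invertible. \qed

\end{document}
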